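\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Convergence Proof for\\ Byzantine-Robust Clustered Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns Federated Learning when the honest machines form unknown clusters and the other machines are Byzantine. Tao, Yang and Kulkarni (2023) gave two convergence theorems for this setting, one for the coordinate-wise median and one for the coordinate-wise trimmed mean. We give a short proof of both. For the median, one Chernoff bound for a vote among all machines replaces the separate estimates of cluster size, contamination and quantiles. For the trimmed mean, we show that with high probability no honest machine is ever mis-clustered. No covering argument is needed. Our error bounds are explicit, are no larger than those derived in the original proofs, and hold with higher probability. We also show that the constant hidden in the original median bound must grow like the inverse of the smallest cluster fraction.
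\end{abstract}

\section{Introduction}

In Federated Learning, a center machine trains models on data that never leave the worker machines. Two difficulties often occur together. Some workers may be Byzantine and send arbitrary messages. The remaining, normal, workers may be split into clusters that have different data distributions and need different models.

Tao, Yang and Kulkarni \cite{tao} address both difficulties with Byzantine-Robust IFCA. Each worker selects the model that best fits its data, and the center updates each model with a robust aggregate of the gradients sent for it. Their main results \cite[Theorems 5.11 and 5.13]{tao} give linear convergence up to a statistical error. The proofs estimate the size and the contamination of each estimated cluster. They then insert these random quantities into an adaptation of the uniform bounds of Yin et al.\ \cite{yin}.

In this work, we prove both theorems without estimating either quantity. We use two observations.
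\begin{enumerate}
\item \emph{The median is decided by a vote.} Fix a cluster, a coordinate and a threshold. A machine that selects this cluster votes $+1$ if its message is above the threshold and $-1$ otherwise. Every other machine votes $0$. If the total is negative, the median is at most the threshold. The total runs over a fixed index set, and the normal machines vote independently, so one Chernoff bound suffices.
\item \emph{Gradient noise controls mis-clustering.} The difference between the losses of two models is an integral of gradients, so it inherits their variance and tail bounds. Under the assumptions for the trimmed mean, this makes clustering exact with high probability.
\end{enumerate}

\section{Related work}

\textbf{Clustering in Federated Learning:} The Iterative Federated Clustering Algorithm (IFCA) and its analysis by re-sampling are due to Ghosh et al.\ \cite{ifca}. They bound the probability of a wrong label by a gap in population loss and Chebyshev's inequality. Our Lemma \ref{lem:slope} refines their gap computation: we divide the gap by the distance between the two models, so that it can be compared with gradient noise.

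\textbf{Robustness in Federated Learning:} Locating a median through a sum of signs is classical \cite{huber}. Minsker and Strawn \cite{minsker} analyze the median of means, with unequal sample sizes, by combining concentration with the Berry--Esseen theorem. Yin et al.\ \cite{yin} carry this method to Byzantine gradient descent. Our use of Berry--Esseen follows these two papers; what we add is to make cluster selection part of the vote. The constant $C_\epsilon$, the contraction step and the deterministic inequality for the trimmed mean also come from \cite{yin}, and we derive each again below.

\textbf{Robust Clustering in Federated Learning:} The problem was studied in \cite{ghosh19}, and other algorithms for related settings are analyzed in \cite{harsh,werner}. The algorithm and the theorems considered here belong to \cite{tao}. We know of no proof of them other than the original one, which we compare with ours in Section \ref{sec:compare}.

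\section{Problem formulation}

Of $m$ worker machines, $\alpha m$ are Byzantine. The others are normal and form clusters $S_1^*,\dots,S_k^*$, where $k\ge2$. All data points on normal machines are independent, and those in $S_j^*$ have law $\mathcal D_j^*$. Their total number is $N$. The parameter space $\Theta\subset\mathbb R^d$ is compact and convex, with diameter $D$. Given a loss $f(\theta;z)$, the task is to estimate the minimizer $\theta_j^*\in\Theta$ of each $F^j(\theta)=\E_{z\sim\mathcal D_j^*}f(\theta;z)$. We write
\[
p=\min_j\frac{|S_j^*|}{m}\le\frac1k,\qquad \Delta=\min_{j\ne j'}\|\theta_j^*-\theta_{j'}^*\|,
\]
where $\|\cdot\|$ is the Euclidean norm.

The theorems of \cite{tao} are stated under re-sampling, and we use the same model. For a run of $T$ iterations, each normal machine splits its data into $2T$ equal batches and uses two fresh ones per iteration. We write $n$ for the smallest batch size, which is $n_{min}$ in the convention of \cite[Section 5]{tao}. Thus
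\begin{equation}\label{eq:N}
N\ge 2Tk\,pmn .
\end{equation}
Re-sampling means that the fresh batches are independent of the past, and in particular of the current iterates, as \cite[Lemma A.1]{tao} also requires. Byzantine messages may depend in any way on the present and earlier batches.

\section{Algorithm}

Byzantine-Robust IFCA \cite{tao} starts from $\theta_1^{(0)},\dots,\theta_k^{(0)}\in\Theta$. With step size $1/L_F$, where $L_F$ is the smoothness constant below, iteration $t$ runs as follows.
\begin{enumerate}
\item Each normal machine $i$ finds a label $\hat j_i\in[k]$ for which $\theta_{\hat j_i}^{(t)}$ has the least average loss on its first fresh batch. It sends this label and the average gradient at $\theta_{\hat j_i}^{(t)}$ on its second fresh batch. Each Byzantine machine sends any label and any vector.
\item For each $j$, the center combines the $M$ vectors with label $j$ into a vector $g_j$, one coordinate at a time. \textbf{Option I} takes the median. \textbf{Option II} deletes the $\lfloor\beta M\rfloor$ largest and the $\lfloor\beta M\rfloor$ smallest values and averages the rest. If $M=0$, put $g_j=0$.
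\item The center sets $\theta_j^{(t+1)}=\Pi_\Theta(\theta_j^{(t)}-g_j/L_F)$, where $\Pi_\Theta$ is the Euclidean projection.
\end{enumerate}

\section{Theoretical guarantees}

Both theorems use the next two assumptions.

\begin{assumption}\label{as:loss}
Each $F^j$ is $\lambda_F$-strongly convex, has an $L_F$-Lipschitz gradient, and satisfies $\nabla F^j(\theta_j^*)=0$. Each partial derivative $\partial_hf(\cdot;z)$ is $L_h$-Lipschitz.
\end{assumption}

The condition $\nabla F^j(\theta_j^*)=0$ is explicit in \cite{yin} and is used without comment in \cite[Lemma A.1]{tao}. The Lipschitz condition on $f$ justifies $\nabla F^j=\E\nabla f$. We set
\[
L_f=\Big(\sum_{h=1}^d L_h^2\Big)^{1/2},\qquad \ell=d\log(1+NL_fD),\qquad \kappa=\frac{L_F}{\lambda_F},\qquad r=\frac{\Delta}{4\sqrt\kappa}.
\]
The \emph{basin} is the set of $(\theta_1,\dots,\theta_k)\in\Theta^k$ with $\|\theta_j-\theta_j^*\|\le r$ for all $j$.

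\begin{assumption}\label{as:init}
The initial estimates lie in the basin, and $\|\theta_j^*\|\le1$ for all $j$.
\end{assumption}

The paper \cite{tao} also assumes $\Delta\ge\tilde{\mathcal O}(\max\{n^{-1/5},m^{-1/6}n^{-1/3}\})$. This condition is taken from \cite[Section 5.2]{ifca}, where $\tilde{\mathcal O}$ suppresses logarithms and all quantities that do not depend on $m$ and $n$. Our theorems spell out the lower bounds on $\Delta$ that they need. Each is $\tilde{\mathcal O}(n^{-1/4})$ in this sense, so the original assumption covers it.

\subsection{Coordinate-wise median analysis}

\begin{assumption}\label{as:moments}
For all $j$ and $\theta\in\Theta$, with $z\sim\mathcal D_j^*$, we have $\Var f(\theta;z)\le\eta^2$ and $\E\|\nabla f(\theta;z)-\nabla F^j(\theta)\|^2\le\nu^2$. Every coordinate $X$ of $\nabla f(\theta;z)$ satisfies $\E|X-\E X|^3\le S(\Var X)^{3/2}$.
\end{assumption}

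An absolute skewness is at least $1$ by Jensen's inequality, so we take $S\ge1$. Let $\Phi$ be the standard normal distribution function, and let $C_\epsilon=\sqrt{2\pi}\exp(\frac12\Phi^{-1}(1-\epsilon)^2)$. Let $c_1=128$, the constant produced by the proof of \cite[Lemma A.1]{tao}.

\begin{theorem}\label{thm:med}
Run Option I under Assumptions \ref{as:loss}, \ref{as:init} and \ref{as:moments}, with $\Delta\ge 4C_\epsilon\nu\sqrt{\kappa}/(\lambda_F\sqrt n)$. Suppose that, for some $\epsilon>0$ and $\delta\in(0,1]$,
\begin{equation}\label{eq:cond}
\frac{4c_1\eta^2}{p\delta\lambda_F^2\Delta^4n}+\frac{4\alpha}{p}
+\sqrt{\frac{\ell}{m\big(\frac p4-\frac{c_1\eta^2}{\delta\lambda_F^2\Delta^4n}-\alpha\big)}}
+0.4748\frac{S}{\sqrt n}\le\frac12-\epsilon .
\end{equation}
Put $q=\frac{16}{\lambda_F^2\Delta^2n}\min\{\nu^2,16\eta^2/\Delta^2\}$ and
\begin{equation}\label{eq:a}
a=\frac{3q}{2p}+\frac{\alpha}{2p}+\sqrt{\frac{\ell}{pm}}+0.4748\frac S{\sqrt n},\qquad
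\omega=\frac{C_\epsilon\nu a}{\sqrt n}.
\end{equation}
Then, with probability at least $1-4d(1+\frac14pmnL_fD)^{-d}$,
\begin{equation}\label{eq:main}
\|\theta_j^{(T)}-\theta_j^*\|\le\Big(1-\frac{\lambda_F}{\lambda_F+L_F}\Big)^T\|\theta_j^{(0)}-\theta_j^*\|+\frac{2\omega}{\lambda_F}
\qquad\text{for all }j\in[k].
\end{equation}
If also $\Delta\ge4\nu/(\lambda_F\sqrt p\,n^{1/4})$, then
\begin{equation}\label{eq:rate}
\omega\le C_\epsilon\nu\bigg(\frac{2S}{n}+\frac{\alpha}{2p\sqrt n}+\sqrt{\frac{d\log(1+NL_fD)}{nmp}}\bigg).
\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:med}. Condition \eqref{eq:cond} is the hypothesis of \cite[Theorem 5.11]{tao}, where the error is printed as
\begin{equation}\label{eq:printed}
\omega=\mathcal O\bigg(C_\epsilon\nu\Big(\frac Sn+\frac{\alpha}{\sqrt n}+\sqrt{\frac{d\log(NL_fD)}{nmp}}\Big)\bigg).
\end{equation}
The factor $1/p$ on $\alpha$ in \eqref{eq:rate} is not a loss. The original proof obtains $4\alpha/p$ at this place and absorbs $1/p$ into the $\mathcal O$. Appendix \ref{app:rates} shows that the hidden constant must be at least of order $1/p$, so \eqref{eq:printed} is false if read with a universal constant.

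\subsection{Coordinate-wise trimmed mean analysis}

As in \cite{yin}, a variable $X$ is \emph{$\sigma$-sub-exponential} if $\E e^{s(X-\E X)}\le e^{s^2\sigma^2/2}$ for $|s|<1/\sigma$. Fatou's lemma extends this inequality to $|s|=1/\sigma$.

\begin{assumption}\label{as:subexp}
For all $j$, $h$ and $\theta\in\Theta$, the variable $\partial_hf(\theta;z)$ with $z\sim\mathcal D_j^*$ is $\sigma$-sub-exponential.
\end{assumption}

\begin{theorem}\label{thm:trim}
Run Option II under Assumptions \ref{as:loss}, \ref{as:init} and \ref{as:subexp}, with $\alpha/p\le\beta\le\frac12-\epsilon$ for some $\epsilon>0$. Put $\Lambda=\ell+\log m$, and suppose that $\Delta\ge\sqrt{\Lambda/n}\,\max\{4,\,20\sigma\sqrt{\kappa d}/(\epsilon\lambda_F)\}$. Then \eqref{eq:main} holds, with the same probability, for
\begin{equation}\label{eq:omegatrim}
\omega=\frac{\sigma d}{\epsilon}\Big(\frac{3\beta}{\sqrt n}+\frac1{\sqrt{pmn}}\Big)\sqrt{\log(1+NL_fD)+\tfrac1d\log m}.
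\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:trim}. This gives \cite[Theorem 5.13]{tao}, which asks for more: a bound $\eta$, and $\beta$ at least the sum of the first two terms of \eqref{eq:cond}. In its final statements, \cite{tao} abbreviates $\log(1+NL_fD)$ and $\log m$ to $\mathcal O(\log(NL_fD))$. We keep the expressions that occur in its proofs.

\subsection{Comparison with existing proof}\label{sec:compare}

For the median, the proof in \cite{tao} consists of:
\begin{enumerate}
\item a Chebyshev bound on the probability of a wrong label;
\item a Markov bound on the number of foreign machines in an estimated cluster;
\item a Hoeffding bound on the number of its correctly labeled machines;
\item a quantile lemma based on bounded differences and Berry--Esseen;
\item a covering argument over $\Theta$, for which it refers to \cite{yin};
\item substitution of the random cluster size and contamination into the resulting bound;
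\item a contraction step.
\end{enumerate}
We keep steps 1 and 7 and the Berry--Esseen inequality. The rest of steps 2--6 becomes the single estimate \eqref{eq:chernoff}. For the trimmed mean, exact clustering removes steps 2, 3 and 6. Step 5 is unnecessary for both options, because the iterates are fixed once we condition on the past.

The shorter proof also gives more. The terms $\delta$ and $1/\operatorname{poly}(N)$ disappear from the failure probability. The separate hypotheses $n\gtrsim k\eta^2/(\lambda_F^2\Delta^4)$ and $p\gtrsim\log(N)/m$ are not used. Lemma \ref{lem:iterate} includes the union bound over iterations and the check that the iterates stay in the basin, which \cite{tao} leaves implicit.

Finally, $\ell$ is only a confidence parameter in our argument. Any $\ell>0$ gives failure probability at most $4dkTe^{-2\ell}$, provided the separation condition holds and, for Option I, $a\le\frac12-\epsilon$. One may therefore replace $d\log(1+NL_fD)$ by $\log(4dkTN)$ and fail with probability at most $N^{-2}$.

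\section{Limitations and future directions}

Like the original theorems, ours need a good initialization and fresh data in each iteration. They do not cover reuse of the data, or an adversary that sees future batches. Both extensions call for control of the labels uniformly over the basin. It would be interesting to know whether a uniform version of the vote can be kept equally short.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:med}}\label{app:med}

We quote three standard facts.
\begin{itemize}
\item \emph{Coercivity} \cite[Theorem 2.1.12]{nesterov}. Let $F$ be $\lambda$-strongly convex with $L$-Lipschitz gradient. If $v=x-y$ and $G=\nabla F(x)-\nabla F(y)$, then $(\lambda+L)\langle G,v\rangle\ge\lambda L\|v\|^2+\|G\|^2$.
\item \emph{Hoeffding's lemma} \cite{hoeffding}. If $|V|\le1$, then $\log\E e^{sV}\le s\E V+s^2/2$.
\item \emph{Berry--Esseen} \cite[Corollary 1]{shevtsova}. The distribution function of the standardized mean of $n'$ independent copies of $X$ is everywhere within $0.4748\,\E|X-\E X|^3/((\Var X)^{3/2}\sqrt{n'})$ of $\Phi$.
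\end{itemize}
The two lemmas of this appendix serve both options.

\subsection{Reduction to one step}

\begin{lemma}\label{lem:iterate}
Let $2\omega/\lambda_F\le r$. Suppose that an iteration started at any fixed point $(\theta_1,\dots,\theta_k)$ of the basin has the following property with probability at least $1-4dke^{-2\ell}$: whatever the Byzantine machines send,
\begin{equation}\label{eq:onestep}
\|g_j-\nabla F^j(\theta_j)\|\le\omega\qquad\text{for all }j.
\end{equation}
Then \eqref{eq:main} holds with probability at least $1-4d(1+x)^{-d}$, where $x=\frac14pmnL_fD$.
\end{lemma}

\begin{proof}
Let $\rho=1-\frac{\lambda_F}{\lambda_F+L_F}$, $v=\theta_j-\theta_j^*$ and $G=\nabla F^j(\theta_j)$. Coercivity and $\lambda_F\le L_F$ give $\|v-G/L_F\|^2\le(1-\frac{2\lambda_F}{\lambda_F+L_F})\|v\|^2\le\rho^2\|v\|^2$. Projection does not increase the distance to $\theta_j^*$. So under \eqref{eq:onestep} the next iterate satisfies
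\[
\|\theta_j^+-\theta_j^*\|\le\rho\|v\|+\frac\omega{L_F}\le\rho\|v\|+(1-\rho)\frac{2\omega}{\lambda_F}\le r .
\]
Thus the iterates stay in the basin until \eqref{eq:onestep} first fails. If it never fails, the recursion gives \eqref{eq:main}. Conditioning on the past at each iteration bounds the probability of a failure by $4dkTe^{-2\ell}$.

If $dx\le1$, then $(1+x)^d\le e<4d$ and there is nothing to prove. Otherwise \eqref{eq:N} gives both $e^\ell\ge(1+x)^d$ and $e^\ell\ge dNL_fD\ge kT\,dx\ge kT$. Hence $4dkTe^{-2\ell}\le4d(1+x)^{-d}$.
\end{proof}

\subsection{One-step analysis}

Fix $(\theta_1,\dots,\theta_k)$ in the basin. For $j'\ne j$ and $z\sim\mathcal D_j^*$, consider the slope
\[
W=\frac{f(\theta_{j'};z)-f(\theta_j;z)}{\|\theta_{j'}-\theta_j\|}.
\]
A machine in $S_j^*$ can send the label $j'$ only if its batch average of $W$ is at most $0$.

\begin{lemma}\label{lem:slope}
Let $u$ be the unit vector along $\theta_{j'}-\theta_j$, and let $\theta(\tau)=(1-\tau)\theta_j+\tau\theta_{j'}$. Then
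\[
\E W\ge\frac{\lambda_F\Delta}{4},\qquad
W-\E W=\int_0^1\big\langle u,\nabla f(\theta(\tau);z)-\nabla F^j(\theta(\tau))\big\rangle\,d\tau .
\]
\end{lemma}

\begin{proof}
Let $R=\|\theta_{j'}-\theta_j^*\|$. Since $r\le\Delta/4$, we have $R\ge3\Delta/4$ and $\|\theta_{j'}-\theta_j\|\le R+\Delta/4$. Strong convexity and smoothness at $\theta_j^*$ give
\[
F^j(\theta_{j'})-F^j(\theta_j)\ge\frac{\lambda_F}2R^2-\frac{L_F}2r^2
=\frac{\lambda_F}2\Big(R-\frac\Delta4\Big)\Big(R+\frac\Delta4\Big)\ge\frac{\lambda_F\Delta}4\|\theta_{j'}-\theta_j\|.
\]
The identity is the fundamental theorem of calculus for $f(\cdot;z)-F^j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:med}]
Each of the four terms of $a$ is at most the corresponding term of \eqref{eq:cond}, so $a\le\frac12-\epsilon$. Hence $2\omega/\lambda_F\le C_\epsilon\nu/(\lambda_F\sqrt n)\le r$. The second bound on $\Delta$, when assumed, gives $q/p\le1/\sqrt n\le S/\sqrt n$, and \eqref{eq:rate} follows. By Lemma \ref{lem:iterate}, it remains to prove \eqref{eq:onestep}.

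\emph{Labels.} The identity in Lemma \ref{lem:slope} and Jensen's inequality give $\Var W\le\nu^2$. Also $\Var W\le16\eta^2/\Delta^2$, because $\|\theta_{j'}-\theta_j\|\ge\Delta/2$. By Chebyshev's inequality, a normal machine sends any given wrong label with probability at most $q$.

\emph{The threshold.} Fix a cluster $j$ and a coordinate $h$. Let $\nu_h^2$ be the variance of $\partial_hf(\theta_j;z)$ under $\mathcal D_j^*$, and put
\[
y=\partial_hF^j(\theta_j)+\frac{C_\epsilon a\nu_h}{\sqrt n},\qquad s=2\sqrt{\frac{\ell}{pm}}\le2a\le1 .
\]
For $i\in S_j^*$, let $X_i$ be the average of $\partial_hf(\theta_j;z)$ over the second batch of machine $i$, whether or not it is sent. The derivative of $\Phi^{-1}$ is at most $C_\epsilon$ on $[\frac12,1-\epsilon]$, so $\Phi(C_\epsilon a)\ge\frac12+a$. The batch has at least $n$ points, so Berry--Esseen and \eqref{eq:a} give
\begin{equation}\label{eq:be}
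2\Prob(X_i>y)-1\le-2a+2\cdot0.4748\frac{S}{\sqrt n}=-s-\frac{\alpha+3q}{p}.
\end{equation}
If $\nu_h=0$, the left side is $-1$ and \eqref{eq:be} still holds.

\emph{The vote.} If machine $i$ sends the label $j$, let $V_i=+1$ when coordinate $h$ of its vector exceeds $y$, and $V_i=-1$ otherwise. If it sends another label, let $V_i=0$. There are three kinds of voters.
\begin{itemize}
\item For $i\in S_j^*$, we have $V_i\le2\cdot\one\{X_i>y\}-1+\one\{\hat j_i\ne j\}$, and $\Prob(\hat j_i\ne j)\le kq\le q/p$. By \eqref{eq:be} and Hoeffding's lemma, $\log\E e^{sV_i}\le-s^2/2-s(\alpha+2q)/p$. There are at least $pm$ such machines.
\item For any other normal machine, $V_i\le\one\{\hat j_i=j\}$, so $\log\E e^{sV_i}\le q(e^s-1)\le2qs$.
\item The Byzantine votes sum to at most $\alpha m$.
\end{itemize}
The normal votes are independent, so Markov's inequality gives
\begin{equation}\label{eq:chernoff}
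\Prob\Big(\alpha m+\sum_{i\text{ normal}}V_i\ge0\Big)
\le\exp\Big(s\alpha m+2qsm-\frac{pms^2}2-s(\alpha+2q)m\Big)=e^{-2\ell}.
\end{equation}
Outside this event the total vote is negative. Then more than half of the values with label $j$ are at most $y$, and so is their median.

Apply the same argument to the negated values, and take a union bound over $j$ and $h$. With probability at least $1-2dke^{-2\ell}$, for every $j$ and $h$, coordinate $h$ of $g_j-\nabla F^j(\theta_j)$ has absolute value at most $C_\epsilon a\nu_h/\sqrt n$. Since $\sum_h\nu_h^2\le\nu^2$ for each $j$, this proves \eqref{eq:onestep}.
\end{proof}

\section{Proof of Theorem \ref{thm:trim}}\label{app:trim}

Put $B=2\sigma\sqrt{\Lambda/n}$, so that \eqref{eq:omegatrim} reads $\omega=\frac{\sqrt dB}{2\epsilon}\big(3\beta+\frac1{\sqrt{pm}}\big)\le\frac{5\sqrt dB}{4\epsilon}$. Assumption \ref{as:init} gives $\Delta\le2$. The lower bound on $\Delta$ therefore yields
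\[
n\ge4\Lambda,\qquad \frac{2\omega}{\lambda_F}\le r,\qquad \sqrt dB\le\frac{\lambda_F\Delta}4 .
\]
By Lemma \ref{lem:iterate}, it is again enough to prove \eqref{eq:onestep} at a fixed point of the basin.

\emph{A tail bound.} Let $Z_l$ be independent, centered and $\sigma$-sub-exponential. Let the weights $w_l\in[0,1/Q]$ sum to $1$, where $Q\ge4\Lambda$. Then $\sum_l w_l^2\le1/Q$, and Chernoff's bound with $s=2\sqrt{\Lambda Q}/\sigma\le Q/\sigma$ gives
\begin{equation}\label{eq:tail}
\Prob\Big(\sum_lw_lZ_l\ge2\sigma\sqrt{\Lambda/Q}\Big)\le\exp\Big(-4\Lambda+\frac{s^2\sigma^2}{2Q}\Big)=\frac{e^{-2\ell}}{m^2}.
\end{equation}

By Lemma \ref{lem:slope}, $W-\E W$ is an average of the variables $\pm\|u\|_1\big(\partial_hf(\theta(\tau);z)-\partial_hF^j(\theta(\tau))\big)$, with $\tau$ uniform and with weight $|u_h|/\|u\|_1$ on $h$. Each of these is $\sigma\sqrt d$-sub-exponential, since $\|u\|_1\le\sqrt d$. By Jensen's inequality, so is $W$.

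For $i\in S_j^*$, let $Y_{ih}$ be the average of $\partial_hf(\theta_j;z)-\partial_hF^j(\theta_j)$ over the second batch of machine $i$. By \eqref{eq:tail}, the following all hold outside an event of probability at most $(mk+2dm+2dk)e^{-2\ell}/m^2\le4dke^{-2\ell}$.
\begin{enumerate}
\item Every normal machine sends its true label. Here we use $Q=n$, the variables $\E W-W$ with parameter $\sigma\sqrt d$, and $\E W\ge\sqrt dB$.
\item $|Y_{ih}|\le B$ for all normal $i$ and all $h$. Here $Q=n$.
\item $\big|\sum_{i\in S_j^*}Y_{ih}\big|\le|S_j^*|B/\sqrt{pm}$ for all $j$ and $h$. Here $Q=pmn$.
\end{enumerate}

\emph{Trimming.} Assume these three statements. Fix $j$ and $h$, and subtract $\partial_hF^j(\theta_j)$ from the $M$ values with label $j$. They now consist of the $Y_{ih}$ with $i\in S_j^*$ and some number $c$ of Byzantine values. Since $c\le\alpha m\le\beta pm\le\beta M$, we have $c\le\lfloor\beta M\rfloor$.

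Only Byzantine values can lie outside $[-B,B]$, so every value outside this interval is deleted. Moving each such value to the nearer endpoint therefore leaves the trimmed mean unchanged. After this move, the retained sum is $\sum_{i\in S_j^*}Y_{ih}$, plus $c$ Byzantine values, minus $2\lfloor\beta M\rfloor$ deleted values, and all of these values lie in $[-B,B]$. So the trimmed mean has absolute value at most
\[
\frac{MB/\sqrt{pm}+3\beta MB}{(1-2\beta)M}\le\frac{B}{2\epsilon}\Big(3\beta+\frac1{\sqrt{pm}}\Big)=\frac{\omega}{\sqrt d}.
\]
Summing squares over $h$ proves \eqref{eq:onestep}. \qed

\section{Comparison of Error Rates}\label{app:rates}

We show that the constant hidden in \eqref{eq:printed} is at least a fixed multiple of $1/p$. The proofs above do not use this appendix.

Take $d=1$, $\Theta=[-2,2]$, $f(\theta;z)=\frac12(\theta-z)^2$ and $\mathcal D_j^*=\mathcal N(j/k,1)$. Then $\lambda_F=L_F=L_f=\nu=1$ and $\Delta=1/k$, and we may take $S=2$ and $\eta=4$. Let every batch have $n$ points, with $n$ odd. Use $16n$ machines per cluster and $n$ Byzantine machines, so that $p=16/(16k+1)$ and $\alpha=p/16$. Run $T=1$ iteration from $\theta_j^{(0)}=\theta_j^*=j/k$.

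Fix $k$ and let $n\to\infty$. With $\delta=\frac12$, the left side of \eqref{eq:cond} tends to $\frac14$. Thus all hypotheses of \cite[Theorem 5.11]{tao} eventually hold with $\epsilon=\frac18$, and the success probability asserted there tends to $\frac12$.

Let every Byzantine machine send the label $1$ and the value $1$. By the Gaussian tail bound, with probability tending to $1$ every batch mean is less than $1/(2k)$ from its expectation. On this event all normal labels are correct and all normal gradients are less than $1$. So $g_1$ is the $\frac{17n+1}2$-th smallest of $16n$ independent $\mathcal N(0,1/n)$ variables. By the law of large numbers for sample quantiles,
\[
\sqrt n\,|\theta_1^{(1)}-\theta_1^*|\longrightarrow\Phi^{-1}(17/32)>0\qquad\text{in probability}.
\]
Suppose \eqref{eq:main} holds with $\omega$ given by \eqref{eq:printed} and hidden constant $C$. Its right side, multiplied by $\sqrt n$, tends to $2CC_{1/8}\alpha=CC_{1/8}\,p/8$. Hence
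\[
C\ge\frac{8\,\Phi^{-1}(17/32)}{C_{1/8}}\cdot\frac1p .
\]
Since $k$ is arbitrary, $p$ can be arbitrarily small. The factor $1/p$ in the second term of \eqref{eq:rate} is therefore necessary.

\end{document}
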